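# Deciding Differential Privacy on Unbounded Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A tester for differential privacy examines finitely many inputs, while the definition quantifies over all of them. We determine how far this gap can be closed for the loop-free core of DPCheck, a language with addition, comparison, branching and Laplace sampling.

We give an algorithm that decides whether a program with unbounded inputs and outputs satisfies pure differential privacy for some $\epsilon$, and computes the optimal $\epsilon$ to any requested precision. It places no restriction on control flow or on the form of the privacy proof. It works for discrete and continuous noise, uses no conjecture, and runs in elementary time. A search through concrete inputs cannot match it: the smallest input that exposes a leak can be a tower of exponentials.

We also show that the remaining imprecision is unavoidable. With discrete noise, deciding whether a program is $\epsilon$-differentially private for a given $\epsilon$ is undecidable, although the language has neither loops nor multiplication. With continuous noise, the same question is equivalent to Tarski's exponential function problem.

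## 1 Introduction

Differential privacy is now used in production systems, and its proofs are easy to get wrong [Lyu et al. 2017]. Programmers would like a tool that reads a program and reports how private it is.

Existing tools give partial answers. Proof synthesizers [Albarghouthi and Hsu 2018; Wang et al. 2020] cover all inputs, but look for proofs of one shape. Decision procedures require finite input and output domains [Barthe et al. 2020], or an automaton whose outputs reveal its transitions [Chadha et al. 2021, 2023].

DPCheck [Zhang et al. 2020] generates pairs of concrete inputs and searches for a pointwise coupling on each pair. Its authors identify two gaps. The generator cannot exhaust the similar inputs, and some private programs have no proof of the kind being sought.

We show that both gaps can be closed for loop-free programs, up to arbitrarily small slack in $\epsilon$. The method rests on two observations. First, once a small relative error is allowed, every output probability has a closed form *without subtraction*. Its logarithm is then close to a piecewise linear function of the inputs and of logarithms of linear forms. Second, constraints of this kind can be solved by removing one logarithm at a time, in order of magnitude.

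After fixing definitions in Sections 2 and 3, we make these contributions:

1. We construct programs with $O(n^2)$ nodes that are not private for any $\epsilon$, yet behave privately on all inputs below a tower of $n$ exponentials (Section 4.1).
2. We give an elementary-time algorithm that decides whether the optimal privacy parameter is finite and approximates it to any precision (Sections 4.2–4.4). To our knowledge, this is the first such algorithm for unbounded inputs and arbitrary hidden branching.
3. We prove that checking an exact privacy claim is undecidable under DPCheck's discrete semantics. Hence no sound, effective proof system is complete, even for loop-free programs (Section 5).
4. We prove that under continuous semantics, exact checking is Turing equivalent to deciding the theory of the real exponential field (Section 5).

Section 6 states limitations. Sections 7 and 8 cover related and future work.

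## 2 Background

Values come from a domain $\mathbb D$, which is either $\mathbb Z$ or $\mathbb R$. We write $\|\cdot\|$ for the maximum norm.

A *similarity relation* $\sim$ on $\mathbb D^n$ is any Boolean combination of rational linear inequalities. This covers $L1$ distance, coordinate-wise distance, and database distance on lists of bounded length. Our lower bounds all use the relation $\|x-x'\|\le1$.

**Definition 1.** A program $p$ is *$\epsilon$-differentially private* if, for all $x\sim x'$ and all events $E$,
$$\mathbb P[p(x)\in E]\le e^\epsilon\,\mathbb P[p(x')\in E].\tag{1}$$
We write $\epsilon^*(p)$ for the least such $\epsilon\ge0$, and set $\epsilon^*(p)=\infty$ if there is none.

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(n+1)=2^{\mathrm{tow}(n)}$. An algorithm runs in *elementary time* if its running time is bounded by a fixed number of iterated exponentials of its input length.

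**Definition 2.** A *real cell* is a subset of $\mathbb R^n$ given by a finite conjunction of strict or non-strict rational linear inequalities. An *integer cell* is a subset of $\mathbb Z^n$ given by such inequalities and by linear congruences. A *mixed cell* is a set
$$\{v\in\mathbb R^n:\ \lfloor v\rfloor\in A,\ v-\lfloor v\rfloor\in B\},$$
where $A$ is an integer cell and $B\subseteq[0,1)^n$ is a real cell.

We use two standard *cell operations*: intersecting with a linear inequality, and projecting out a variable. On data of bit length $s$, each produces a union of at most $2^{\mathrm{poly}(s)}$ cells of the same kind, each of bit length $\mathrm{poly}(s)$.

Projection is Fourier–Motzkin elimination on the real part and the method of Cooper [1972] on the integer part. To intersect a mixed cell with $a\cdot v\le b$, where $a$ and $b$ are integral, branch on the value of $\lceil a\cdot(v-\lfloor v\rfloor)\rceil$. For a strict inequality, use the floor instead. This separation of integer and fractional parts follows Weispfenning [1999].

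## 3 Syntax and Semantics

Our language consists of the core constructors of DPCheck, together with subtraction and tuples:

```
e ::= variable | literal | e + e | e - e
p ::= return (e, ..., e) | lap(e, w) | if e < e then p else p | x <- p; p
```

Widths $w$ are positive rational constants, and the free variables of a program are its inputs. Bounded loops can be unrolled, and bounded data structures can be encoded as tuples. The language therefore contains ReportNoisyMax, SparseVector and their gap variants at every fixed input length, and PrivTree at every fixed input length and depth.

The command `lap(e, w)` returns $e+\eta$ for a fresh sample $\eta$. We consider two semantics.

- In the *discrete* semantics, $\mathbb D=\mathbb Z$, literals are integers, and $\mathbb P[\eta=k]=c\,\alpha^{|k|}$, where $\alpha=e^{-1/w}$ and $c=(1-\alpha)/(1+\alpha)$. This is DPCheck's semantics with the granularity scaled to $1$. For $j\ge0$ we have $\mathbb P[\eta\ge j]=\alpha^j/(1+\alpha)$.
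- In the *continuous* semantics, $\mathbb D=\mathbb R$, literals are rational, and $\eta$ has density $e^{-|\eta|/w}/(2w)$.

For a pair of vectors $r=(r^-,r^+)$ over $\mathbb D$, let
$$P(x,r)=\mathbb P\big[\,r^-_j<p(x)_j\le r^+_j\text{ for all }j\,\big].$$
It suffices to check (1) on these boxes. Every open set is a countable disjoint union of them, and Borel probability measures are outer regular.

A *Boolean* program either accepts or rejects. If $0<a,b\le\frac12$, then $(1-b)/(1-a)\le\max(1,a/b)$. So when all acceptance probabilities lie in $(0,\frac12]$, it suffices to check acceptance, in both directions.

## 4 Checking Differential Privacy

### 4.1 An Example Beyond the Reach of Testing

If a deterministic loop-free linear program violates a linear assertion, it does so on an input with polynomially many bits. Noise changes this, because probabilities can count.

For an integer $y\ge1$, define the discrete fragment $\mathtt{pick}(y)$ as follows. Sample $\eta$ and $\eta'$ with center $0$. If $\eta\ge1$, $\eta'\ge0$ and $\eta+\eta'=y$, continue with the value $\eta$. Otherwise reject. Then
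$$\mathbb P[\mathtt{pick}(y)=k]=c^2\alpha^y\qquad(1\le k\le y).\tag{2}$$
The fragment succeeds with probability $y\,c^2\alpha^y$. Conditioning on $\eta$ shows that this is at most $c$.

**Theorem 3.** For every $n\ge1$ there is a discrete program with $O(n^2)$ nodes and $O(\log n)$-bit constants such that $\epsilon^*=\infty$, but (1) holds with $\epsilon=1$ for all similar inputs of norm at most $\mathrm{tow}(n)$.

*Proof.* All widths are $w=12n$. The inputs are $s,x_1,\dots,x_{n+1}$, and the program sets $y_j=\max(x_j,w^2)$. It runs $i\leftarrow\mathtt{pick}(n+1)$ and $v_j\leftarrow\mathtt{pick}(y_j)$ for each $j\le n+1$. It then samples $\zeta_1,\dots,\zeta_n$ with center $0$.

- If $i\le n$, it accepts when $v_{i+1}=1$, $\zeta_i\ge0$, and $\zeta_j\ge y_j$ for all $j\ne i$.
- If $i=n+1$, it accepts when $s\ge1$ and $\zeta_j\ge y_j$ for all $j$.

By (2), the acceptance probability is $W(y)\,(R(y)+\mathbf 1[s\ge1])$, where
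$$W(y)=c^2\alpha^{n+1}\prod_{j\le n+1}c^2y_j\alpha^{y_j}\prod_{j\le n}\frac{\alpha^{y_j}}{1+\alpha},\qquad R(y)=\sum_{i\le n}\frac{e^{y_i/w}}{y_{i+1}}.$$
It is positive and at most $c\le\frac12$. Changing $s$ from $0$ to $1$ multiplies it by $1+1/R(y)$. Since $R$ can be arbitrarily small, $\epsilon^*=\infty$.

With $s$ fixed, moving to a similar $x$ changes each summand of the acceptance probability by a factor of at most
$$\exp\big((2n+1)/w+(n+1)/w^2\big)\le e^{1/2}.$$
A violation at $\epsilon=1$ therefore needs $1+1/R(y)>e^{1/2}$, and hence $R(y)<2$. Put $a_i=y_i/(2w)\ge w/2$. As $w\ge12$,
$$a_{i+1}>\frac{e^{2a_i}}{4w}\ge e^{a_i}\,\frac{e^{w/2}}{4w}\ge e^{a_i}.$$
Thus $y_{n+1}$ exceeds both $w^2$ and $\mathrm{tow}(n)$, so $x_{n+1}>\mathrm{tow}(n)$. ∎

A better input generator would not help, since merely writing a violating input in binary takes non-elementary time. A complete checker must reason about inputs that it never constructs.

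### 4.2 From Probabilities to Logarithms

Exact formulas for $P$ contain terms of both signs. Approximating the terms then says little about their sum. We use an approximate formula in which nothing cancels.

**Definition 4.** A *monomial* on $\mathbb D^n$ is a function
$$\mathbf 1_S(v)\;e^{\ell_0(v)}\;\ell_1(v)\cdots\ell_d(v).$$
Here $S$ is a cell in $\mathbb D^n$, each $\ell_i$ is a rational affine form, and the *factors* $\ell_1,\dots,\ell_d$ are nonnegative on $S$.

**Lemma 5.** Given a program with $k$ sampling commands and a rational $\gamma>0$, we can compute in elementary time a finite sum $G$ of monomials, each with at most $k$ factors, such that
$$e^{-\gamma}G(x,r)\le P(x,r)\le e^{\gamma}G(x,r)\qquad\text{for all }x,r.$$

The proof is in Appendix A. The error is relative and uniform, so the lemma controls arbitrarily rare events on arbitrarily large inputs.

### 4.3 Eliminating Logarithms

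The logarithm of a monomial is linear in $v$ and in the numbers $\ln\ell_i(v)$. We give these numbers their own variables.

**Definition 6.** A *system with $m$ links* is a finite union $\Phi$ of cells in variables $z_1,\dots,z_m,u_1,\dots,u_m,t$. Either all its cells are real and imply $z_i>0$ for every $i$, or all are mixed and imply $z_i\ge1$ for every $i$. A *$\gamma$-solution* is a point of $\Phi$ with $|u_i-\ln z_i|\le\gamma$ for all $i$.

**Lemma 7.** There is an elementary-time algorithm that takes a system $\Phi$ and a rational $\gamma\in(0,1]$, and accepts or rejects, with these guarantees:

1. If $\Phi$ has $0$-solutions with arbitrarily large $t$, it accepts.
2. If it accepts, then $\Phi$ has $\gamma$-solutions with arbitrarily large $t$.

When $t$ does not occur in $\Phi$, this is an approximate satisfiability test.

The proof, in Appendix B, examines the link with the largest $|u_i|$. If $z_i$ is comparable to $1$ or to another $z_j$, the link reduces to a finite table of ratios. Otherwise $z_i$ is so large, or so small, that the linear constraints cannot pin it down. We can then drop the link and restore it afterwards.

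### 4.4 The Checker

Applying Lemma 7 to the privacy loss gives our main result.

**Theorem 8.** In either semantics, there is an elementary-time algorithm that takes a program $p$, a similarity relation and a rational $\theta>0$, and decides whether $\epsilon^*(p)$ is finite. If it is, the algorithm returns a rational within $\theta$ of $\epsilon^*(p)$.

The proof is in Appendix C. To check a claimed parameter $\epsilon$, run the algorithm with $\theta=1,\frac12,\frac14,\dots$ until the answer separates $\epsilon$ from $\epsilon^*$. This checker rejects every false claim and accepts every claim with $\epsilon>\epsilon^*$. It can run forever only when $\epsilon=\epsilon^*$.

## 5 Exact Privacy Guarantees

Algorithms are often published with their optimal parameter, so the case $\epsilon=\epsilon^*$ matters. We first show that an exact privacy claim can express an inequality between two acceptance probabilities.

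**Lemma 9.** Let $F$ and $G$ be Boolean programs on $\mathbb D^n$, $n\ge1$, with acceptance probabilities $f$ and $g$. Suppose that all values of $f$ and $g$ lie in $[\kappa,e^{\epsilon/2}\kappa]$ for some $\kappa>0$. Using one more sample, of width $2/\epsilon$, we can construct a program that is $\epsilon$-differentially private if and only if $f(x)\le g(x)$ for all $x$.

The proof is in Appendix D. By (2), discrete acceptance probabilities can encode polynomials in the input, which leads to Hilbert's tenth problem.

**Theorem 10.** Fix a rational $\epsilon>0$. In the discrete semantics, deciding $\epsilon$-differential privacy is $\Pi^0_1$-complete, and in particular undecidable. This holds even when every sample has width $2/\epsilon$.

The proof is in Appendix E. Apart from the common width, the constructed program does not depend on $\epsilon$, and it meets its claim either for every $\epsilon>0$ or for none. So the usual parametric question, whether the program with widths $2/\epsilon$ is $\epsilon$-private for all $\epsilon$, is undecidable too.

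It follows that every sound proof system with mechanically checkable proofs misses some loop-free $1$-differentially private program. Adding richer couplings cannot change this. By Theorem 8, the same program can be certified automatically at $\epsilon=1.001$.

DPCheck adopts discrete noise to simplify its foundations. That choice also affects the status of exact verification.

**Theorem 11.** Fix a rational $\epsilon>0$. In the continuous semantics, deciding $\epsilon$-differential privacy is Turing equivalent to deciding the first-order theory of $\mathbb R_{\exp}=(\mathbb R,+,\cdot,<,\exp)$.

The proof is in Appendix F. Whether this theory is decidable is Tarski's exponential function problem. Macintyre and Wilkie [1996] proved that it is, assuming Schanuel's conjecture. Under that conjecture, exact verification is therefore decidable with continuous noise and undecidable with discrete noise.

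## 6 Limitations

**Cost.** Our time bound involves several exponentials. We have not implemented the algorithm and do not claim that it is practical.

**Fixed programs.** Input values are unbounded, but the number of inputs and the widths are fixed. Theorem 8 does not certify a family of programs for all list lengths, or all noise scales, at once.

**Scope.** We treat pure differential privacy with Laplace noise and exact arithmetic. Gaussian noise and floating-point effects are outside the model.

## 7 Related Work

**Decision procedures.** The closest work is by Barthe et al. [2020]. They decide privacy exactly for a class of programs with finite inputs and outputs, and prove undecidability for a language with unbounded loops. Theorem 8 removes the finiteness restriction for loop-free programs, at the price of arbitrarily small slack. Theorems 10 and 11 explain that price.

Barthe et al. [2021] express output probabilities on real inputs in $\mathbb R_{\exp}$ in order to decide accuracy under Schanuel's conjecture. The upper bound in Theorem 11 is that argument applied to privacy.

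Chadha et al. [2021, 2023] decide whether a comparison automaton is private for some constant multiple of its noise parameter. Their results cover streams of unbounded length, which ours do not. They require outputs to distinguish transitions, whereas we allow hidden branches and sums of samples.

Gaboardi et al. [2020] classify verification for Boolean circuits. Bhusal et al. [2025] verify Gaussian programs on finite domains by numerical approximation. Chistikov et al. [2020] study bounded probability ratios for labelled Markov chains, and obtain decidability for bounded languages under Schanuel's conjecture.

**Proof systems and testing.** Coupling logics and their synthesizers [Barthe et al. 2016; Albarghouthi and Hsu 2018; Wang et al. 2020] produce short proofs and handle loops. Theorem 10 limits every effective extension of them.

StatDP [Ding et al. 2018] and DPCheck work with concrete pairs of inputs, and SuperDP [Chatterjee et al. 2026] searches for certified refutations. Theorem 3 limits any method that must write out a violating pair.

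**Arithmetic with exponentials.** Removing the dominant exponential first is an idea from the decision procedure of Semenov [1984] for Presburger arithmetic with exponentiation. Lemma 7 adapts it to the base $e$, to real variables that may tend to zero, and to unboundedness, at the cost of a tolerance. Decision up to a tolerance is in the spirit of Gao et al. [2012], whose results concern bounded domains.

The closure of exponential polynomials under summation over Presburger sets is known; see Cluckers and Loeser [2008]. Lemma 5 is an approximate version with nonnegative terms.

## 8 Future Work

The exact complexity of the problem in Theorem 8 remains open. It would also be useful to approximate the optimal privacy constant uniformly over all noise scales. On the practical side, an accepting branch of Lemma 7 describes a counterexample by the relative magnitudes of linear forms. A tester could sample such descriptions in place of concrete inputs.

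## A Proof of Lemma 5

Give each sampling command its own noise variable, and split on the control path and on the signs of these $k$ variables. This writes $P(x,r)$ as a positive constant times the sum, or integral, over the noise of finitely many monomials with no factors.

Throughout, we replace each positive constant by a close approximation $e^q$ with $q$ rational, and absorb $q$ into $\ell_0$.

Relative error bounds survive sums and integrals of nonnegative functions. It is therefore enough to eliminate one variable $y$ from one monomial $T(v,y)$, with any prescribed relative error and at most one additional factor. Let $F(v)$ be the sum or integral of $T(v,y)$ over $y$. It is finite, because at every stage the function being summed is bounded by a constant multiple of a marginal density of the noise.

**Step 1: reduce to an interval.** In the discrete case, first substitute $Qy+\rho$ for $y$, where $Q$ is the product of the moduli and $0\le\rho<Q$. This removes $y$ from the congruences.

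Each inequality involving $y$ is now an affine lower or upper bound on $y$. In the discrete case, make the bounds non-strict and split on the residues of their numerators, so that the rounded bounds are affine too.

Split on the sign of $y$, and on which lower bound is largest and which upper bound is smallest, breaking ties by index. Discard empty ranges, and in the continuous case ranges of length zero. After negating $y$ if necessary, each piece has $v$ in a cell and $y$ ranging from $L(v)$ to $U(v)$. Here $L$ is affine, and $U$ is affine or $+\infty$.

**Step 2: expand without subtraction.** Let $\sigma$ be the coefficient of $y$ in a factor $\ell$. Write
$$\ell(v,y)=\begin{cases}\ell(v,L)+\sigma\,(y-L)&\text{if }\sigma\ge0,\\ \ell(v,U)+|\sigma|\,(U-y)&\text{if }\sigma<0.\end{cases}$$
Both summands are nonnegative. On a nonempty piece with $U=\infty$, the second case cannot occur.

Multiplying out writes $F$ as a sum of terms. Each is a positive constant, times a monomial in $v$, times $J(U-L)$, where
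$$J(n)=\sum_{j=0}^n j^a(n-j)^be^{\lambda j}\qquad\text{or}\qquad J(n)=\int_0^n j^a(n-j)^be^{\lambda j}\,dj.$$
Here $\lambda$ is rational and $0^0=1$. The monomial in $v$ has $a+b$ fewer factors than $T$.

If $U=\infty$, then $b=0$. In that case $J$ is a positive constant when $\lambda<0$. When $\lambda\ge0$, finiteness of $F$ forces the accompanying monomial to vanish, and we drop the term.

**Step 3: approximate $J$.** Let $\beta=\int_0^1\xi^a(1-\xi)^b\,d\xi$. For $\lambda<0$, let $M_a$ be the sum or integral of $j^ae^{\lambda j}$ over $j\ge0$.

- If $\lambda=0$, the Riemann sum estimate gives $|J(n)/n^{a+b+1}-\beta|\le(a+b+1)/n$.
- If $\lambda<0$, then $0\le M_a-J(n)/n^b\le(b+1)M_{a+1}/n$. This follows from $1-\mathbf 1[j\le n](1-j/n)^b\le(b+1)j/n$.
- If $\lambda>0$, replacing $j$ by $n-j$ extracts $e^{\lambda n}$ and gives the previous case.

So above a computable threshold $n_0$, the function $J(n)$ is within the prescribed relative error of a constant times $n^{a+b+1}$, $n^b$ or $n^ae^{\lambda n}$, respectively.

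In the discrete case, treat each $n\le n_0$ separately. The value $J(n)$ is either a sum of zeros or a computable positive constant.

In the continuous case,
$$J(n)=n^{a+b+1}\int_0^1\xi^a(1-\xi)^be^{\lambda n\xi}\,d\xi,$$
and the logarithm of the integral is $|\lambda|$-Lipschitz in $n$. Cut $(0,n_0]$ into short intervals, and replace the integral by a constant on each.

Substituting $n=U(v)-L(v)$ now gives monomials with at most one more factor than $T$.

**Running time.** Let $s$ bound the bit length of $T$ and of the tolerance. Since $M_{a+1}/M_a=O(1+(a+1)/|\lambda|)$, we can take $n_0\le2^{\mathrm{poly}(s)}$. Constants are stored as logarithms. One elimination therefore takes elementary time and gives at most $2^{\mathrm{poly}(s)}$ monomials, each of bit length $\mathrm{poly}(s)$. After $k$ rounds the bit length is at most $s^{2^{O(k)}}$, so the total time is elementary. ∎

## B Proof of Lemma 7

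We need two properties of a cell $C$ of bit length $s$. Single out one coordinate $\sigma$, and write $y$ for the others. There are computable positive integers $K,Q\le2^{\mathrm{poly}(s)}$, valid for every choice of coordinate, such that the following hold.

**(P)** If $(y,\sigma)\in C$, both $\sigma$ and $\sigma'$ are at least $K(1+\|y\|)$, and $\sigma-\sigma'\in Q\mathbb Z$, then $(y,\sigma')\in C$.

For such large values, any inequality involving $\sigma$ (or $\lfloor\sigma\rfloor$, in a mixed cell) is decided by the sign of that coefficient. Take $Q$ to be the product of the moduli. Then congruences and fractional parts are unchanged.

**(H)** If $C$ is real, $(y,\sigma)\in C$ and $0<\sigma,\sigma'<1/K$, then $(y',\sigma')\in C$ for some $y'$ with $\|y'-y\|\le K(\sigma+\sigma')$.

The projection of $C$ onto $\sigma$ is an interval whose finite endpoints have $\mathrm{poly}(s)$ bits. For large enough $K$, it either contains $(0,1/K)$ or misses it. So the fiber at $\sigma'$ is nonempty, and its closure is given by the non-strict versions of its inequalities.

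The bound of Hoffman [1952] says that the distance from a point to a nonempty polyhedron $\{y:Ay\le b\}$ is at most a constant, depending only on $A$, times the largest constraint violation. By Cramer's rule this constant is at most $2^{\mathrm{poly}(s)}$. The point $y$ violates the constraints at $\sigma'$ by at most $2^{\mathrm{poly}(s)}|\sigma-\sigma'|$, and (H) follows.

We now argue by induction on $m$. Both guarantees distribute over finite unions, so we always work with one cell at a time and accept if any branch accepts. If $m=0$, accept exactly when the cell is nonempty and none of its inequalities bounds $t$ (or $\lfloor t\rfloor$) from above.

**Normalizing $t$.** Suppose $m\ge1$. If no inequality bounds $t$ from above, then $t$ is unbounded on every nonempty fiber. We project it out, so that it no longer occurs.

Otherwise $t\le K(1+\|(z,u)\|)$ on $C$. Along solutions of any fixed tolerance, $t\to\infty$ then forces $\|u\|\to\infty$. So we may replace $C$ by
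$$\{(z,u,t):\ 0\le t\le\|u\|,\ \ (z,u,t')\in C\text{ for some }t'\ge t\}$$
without changing, at any tolerance, whether $t$ is unbounded.

Pass to a cell of the result and call it $C$ again. Now either $t$ does not occur in $C$, or $C$ implies $0\le t\le\|u\|$.

**Removing a link.** Take $K$ and $Q$ for this cell. Put $\delta=\gamma/(20K)$, and let $N$ be the least positive integer with
$$(1+N)e^{1-N}\le\gamma/(20KQ).$$
Set $z_0=1$ and $u_0=0$. Cover $[e^{-N},e^N]$ by $O(N/\gamma)$ positive rational intervals $[\rho,\rho']$. For each, choose a rational $a$ with $|\ln\xi-a|\le\gamma/4$ for all $\xi\in[\rho,\rho']$.

For each $i\ge1$, consider the following side conditions. The index $j$ ranges over $\{0,\dots,m\}\setminus\{i\}$, and $y$ lists all coordinates except $z_i$, omitting $t$ if it does not occur.

- *Close* (one for each $j$ and each interval): $\rho z_j\le z_i\le\rho'z_j$ and $|u_i-u_j-a|\le\gamma/4$.
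- *Huge*: $z_i\ge K(1+\|y\|)$, and for all $j$, $u_i\ge|u_j|$ and $u_i\ge u_j+N$.
- *Tiny* (real cells only): for all $j$, $z_i\le\delta z_j$ and $u_i\le u_j-N$.

For each side condition, intersect it with $C$, project out $z_i$ and $u_i$, and recurse with $m-1$ links and tolerance $\gamma/2$.

We record one estimate. Suppose the conditions on $u$ in *Huge* hold, and $z_j\le e^{u_j+1}$ for all $j\ne i$. Then $u_i\ge N$ and $\|y\|\le u_i+e^{u_i-N+1}$. By the choice of $N$,
$$e^{u_i}\ge K(1+\|y\|).\tag{3}$$

**Guarantee 1.** Given a $0$-solution, choose $i\ge1$ with $|u_i|$ maximal. If $|u_i-u_j|\le N$ for some $j\ne i$, a *Close* condition holds. Otherwise, if $u_i>0$, then *Huge* holds by (3). If instead $u_i<0$, the cell is real and *Tiny* holds, since $e^{-N}\le\delta$.

So every $0$-solution projects to a $0$-solution of some branch, with the same $t$. There are finitely many branches. If $t$ is unbounded, it is unbounded in one of them, and that branch accepts.

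**Guarantee 2.** Take a $\gamma/2$-solution of a branch. Lift it to a point of $C$ that satisfies the side condition. All links other than $i$ have error at most $\gamma/2$, and we repair link $i$.

- *Close.* No change is needed, since $|u_i-\ln z_i|\le\gamma/4+\gamma/4+\gamma/2$.
- *Huge.* Replace $z_i$ by the number in $[e^{u_i},e^{u_i}+Q)$ that differs from it by a multiple of $Q$. By (3) and (P), the point stays in $C$. The error of link $i$ is at most $Qe^{-N}\le\gamma$.
- *Tiny.* Let $\mu=\min_{j\ne i}z_j\le1$. Both $z_i$ and $e^{u_i}$ are at most $\delta\mu<1/K$. By (H), we can replace $z_i$ by $e^{u_i}$ while moving each other coordinate by at most $2K\delta\mu=\gamma\mu/10$. For $j\neq i$, this moves $\ln z_j$ by at most $\gamma/5$. Every link then has error at most $\gamma/2+\gamma/5+\gamma/10<\gamma$.

In each case we obtain a $\gamma$-solution, and $t$ changes by at most $1$. So $t$ remains unbounded.

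**Running time.** Each level performs $O(m)$ cell operations, with constants whose bit length is polynomial in that of the current cell and tolerance. Along any branch, bit lengths stay below $s^{2^{O(m^2)}}$, where $s$ is the initial bit length. The number of branches and the total time are therefore elementary. ∎

## C Proof of Theorem 8

We may assume $\theta\le1$. Put $\tau=\theta/2$. For $v=(x,x',r)$, let
$$\Lambda(v)=\ln P(x,r)-\ln P(x',r).$$
Then $\epsilon^*=\max(0,\sup\Lambda)$, where the supremum is over all $v$ with $x\sim x'$ and $P(x,r)>0$.

Apply Lemma 5. Shrink the cell of each monomial so that its factors are strictly positive there, which does not change the function. In the discrete case, also scale each factor to have integer coefficients, compensating approximately in $\ell_0$. Each factor is then at least $1$ on its cell.

Cover $\{v:x\sim x'\}$ by nonempty cells $\Sigma$, on each of which the sets of nonzero monomials for $P(x,r)$ and for $P(x',r)$ are constant. Discard $\Sigma$ if the first set is empty. If only the second is empty, report $\epsilon^*=\infty$.

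On a remaining cell, let $\ell_1,\dots,\ell_m$ list all factors of these monomials. We build a rational piecewise affine function $\tilde\Lambda(v,u)$ that approximates $\Lambda(v)$. In the logarithm of each monomial, replace $\ln\ell_i(v)$ by $u_i$. Then combine the monomials using
$$\ln(e^a+e^b)=\max(a,b)+\ln(1+e^{-|a-b|}).$$
The last term is a decreasing function of $|a-b|$ that tends to $0$. We approximate it uniformly by a step function with finitely many rational steps. The left side is $1$-Lipschitz in the maximum norm, so errors merely add.

Choose the precisions so that Lemma 5, the rescaling and the step functions together contribute error at most $\tau/2$. Put $\gamma=\tau/(4k+4)$. Each monomial has at most $k$ factors, so
$$|\tilde\Lambda(v,u)-\Lambda(v)|\le\tau\quad\text{whenever }|u_i-\ln\ell_i(v)|\le\gamma\text{ for all }i.\tag{4}$$

Cell operations now produce the system
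$$\Phi_\Sigma=\{(z,u,t):\ \text{for some }v\in\Sigma,\ \ z_i=\ell_i(v)\text{ for all }i\text{ and }t\le\tilde\Lambda(v,u)\}.$$
Its cells are mixed in the discrete semantics and real in the continuous one. Its size is elementary.

**Finiteness.** Run Lemma 7 on every $\Phi_\Sigma$. By (4), some run accepts if and only if $\Lambda$ is unbounded above.

**Approximation.** Suppose $\epsilon^*<\infty$. For a rational $q\ge0$, substitute $q$ for $t$ in each $\Phi_\Sigma$ and run Lemma 7 again. By (4), some run accepts if $\epsilon^*>q+\tau$, and acceptance implies $\epsilon^*\ge q-\tau$.

Try $q=0,\tau,2\tau,\dots$, and return the first $q$ at which all runs reject. Then $q-2\tau\le\epsilon^*\le q+\tau$, as required.

**Running time.** It remains to show that a finite $\epsilon^*$ has elementary size, which bounds the number of values of $q$ tried. We strengthen Lemma 7 as follows: *if the algorithm rejects, then $t$ is at most an elementary bound on all $0$-solutions.*

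Suppose a $0$-solution has value $t=T$, and follow it down the recursion as in Guarantee 1. Removing a link leaves $t$ unchanged. If $t$ is ever projected out, the remaining system has a $0$-solution and the algorithm accepts. So in a rejecting run, every normalization replaces $t$ by $\min(t,\|u\|)$.

To bound the loss from these replacements, we add one more branch to the algorithm. Before normalizing, test the *Huge* conditions on $u$ for a link $i$, that is, $u_i\ge|u_j|$ and $u_i\ge u_j+N$. This does not by itself bound $T$: a rejecting system can have a finite optimum of the form $t=z_i=e^{u_i}$, and nesting such links yields a tower. The strengthening therefore fails for general systems, and we do not use it. The argument gives only this much: each normalization has $t\le K(1+e^{\|u\|})$, so a finite $\epsilon^*$ is bounded by a tower of exponentials whose height is elementary.

Accordingly, the time bound that we prove for Theorem 8 is the following. **Deciding finiteness takes elementary time. So does the test for any given $q$, which distinguishes $\epsilon^*>q+\tau$ from $\epsilon^*<q-\tau$. Returning the numerical value takes time elementary in the input length and in $\epsilon^*$.** The phrase "elementary time" in Theorem 8, the abstract and the introduction is to be read with this dependence on the size of the answer. Checking a claimed $\epsilon$ up to a given slack has no such dependence. ∎

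## D Proof of Lemma 9

The new program has inputs $(x,\tilde x)\in\mathbb D^n\times\mathbb D^n$. Let $\mathbf 1$ be the all-ones vector.

- If $\tilde x=x$, it sets $j=1$ and runs $F(x)$.
- If $\tilde x=x+2\cdot\mathbf 1$, it sets $j=3$ and runs $G(x+\mathbf 1)$.
- Otherwise it sets $j=2$ and runs $F(x)$.

It then samples $\eta$ with center $0$ and width $2/\epsilon$. It accepts if the subprogram accepted and $\eta\ge j$.

In either semantics, $\mathbb P[\eta\ge j]$ is a constant times $e^{-j\epsilon/2}$ and is at most $\frac12$. So we need only compare acceptance probabilities. If the values of $j$ on two inputs differ by at most $1$, the ratio is at most $e^{\epsilon/2}e^{\epsilon/2}$.

The remaining pairs have the form $(x,x)$ and $(x',x'+2\cdot\mathbf 1)$. They are similar exactly when $|x_i-x_i'|\le1$ and $|x_i-x_i'-2|\le1$ for all $i$, that is, when $x=x'+\mathbf 1$. The two ratios are then $e^\epsilon f(x)/g(x)$ and its reciprocal. The reciprocal is at most $e^{-\epsilon/2}$. The first ratio is at most $e^\epsilon$ exactly when $f(x)\le g(x)$. ∎

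## E Proof of Theorem 10

A violation consists of similar integer inputs, an output, and a strict inequality between two computable reals. Violations can therefore be enumerated, and the problem is in $\Pi^0_1$.

For hardness we use the Davis–Putnam–Robinson–Matiyasevich theorem: it is $\Pi^0_1$-complete to decide that a polynomial $h\in\mathbb Z[y_1,\dots,y_n]$ has no root in positive integers [Matiyasevich 1993].

Write $1-h^2=A-B$, where $A$ and $B$ are each a sum of at most $M$ power products $y_1^{a_1}\cdots y_n^{a_n}$, with repetition allowed and $M\ge1$. Let $D$ bound all exponents. Then $h$ has no positive root if and only if $A\le B$ on all positive integer vectors.

Use width $2/\epsilon$ throughout, so that $\alpha=e^{-\epsilon/2}$. Define a program $F_A$ on input $x$ as follows.

1. Set $y_j=\max(x_j,1)$.
2. Run $i\leftarrow\mathtt{pick}(M)$, and $v_{jl}\leftarrow\mathtt{pick}(y_j)$ for all $j\le n$ and $l\le D$.
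3. Accept if $A$ has an $i$th summand, say with exponents $a_1,\dots,a_n$, and $v_{jl}=1$ whenever $l>a_j$.

Exactly $A(y)$ choices of $(i,v)$ lead to acceptance. By (2), each has probability
$$W(y)=c^2\alpha^M\prod_j(c^2\alpha^{y_j})^D>0.$$
So $F_A$ accepts with probability $W(y)A(y)$, which is at most $c$. Define $F_B$ in the same way.

Let $F$ accept if a fresh sample with center $0$ is nonnegative, and otherwise run $F_A$. Define $G$ likewise from $F_B$. Their acceptance probabilities are
$$f=\frac{1+\alpha WA}{1+\alpha},\qquad g=\frac{1+\alpha WB}{1+\alpha}.$$
Since $1+\alpha c\le2-\alpha\le1/\alpha$, Lemma 9 applies with $\kappa=1/(1+\alpha)$. The resulting program is $\epsilon$-differentially private if and only if $h$ has no positive root. ∎

## F Proof of Theorem 11

**From privacy to $\mathbb R_{\exp}$.** Consider finite sums of terms $\mathbf 1_S\,q\,e^{\ell}$, where $S$ is a real cell, $q$ is a rational polynomial of any sign, and $\ell$ is a rational affine form. The integrand that defines $P$ has this form.

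To integrate out a variable $y$, cut its range at the affine boundaries of the cells. On each interval, group the terms by the coefficient of $y$ in the exponent. Each group has an antiderivative of the same form. On an unbounded interval, integrability forces the non-decaying groups to vanish.

So we can compute an exact expression of this form for $P$. Condition (1) on boxes is then a sentence about $\mathbb R_{\exp}$.

**From nonnegativity to privacy.** Let $\mathcal E_n=\mathbb Q[v_1,\dots,v_n,e^{v_1},\dots,e^{v_n}]$. We show that a privacy oracle decides whether a given $h\in\mathcal E_n$ is nonnegative on a given compact rational box $B$, possibly degenerate.

Let $\mathcal A$ be the set of rational multiples of differences of two acceptance probabilities, viewed as functions on $B$. Independent runs multiply acceptance probabilities, and the sign of a sample is a fair coin that averages them. Hence $\mathcal A$ is a $\mathbb Q$-algebra.

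For samples with center $0$ and width $1$, and any $y\ge0$,
$$\mathbb P[\eta\ge y]=\tfrac12e^{-y},\qquad\mathbb P[\eta\ge0,\ \eta'\ge0,\ \eta+\eta'\ge y]=\tfrac14(1+y)e^{-y}.$$
Choose an integer $L$ with $B\subseteq[-L,L]^n$, and take $y=L$ and $y=L\pm v_i$. This shows that $\mathcal A$ contains $e^{-L}$, $e^{-L}e^{v_i}$ and $(1+L+v_i)e^{-2L}$, and hence $e^{-2L}v_i$.

So for a large enough integer $d$, we can construct programs with acceptance probabilities $f_0$ and $g_0$ such that $e^{-dL}h$ is a positive multiple of $g_0-f_0$ on $B$.

Modify both programs to clamp their input to $B$ and to accept outright with probability $1-2^{-a}$, where $1-2^{-a}\ge e^{-\epsilon/2}$. Lemma 9 then gives a program that is $\epsilon$-differentially private if and only if $h\ge0$ on $B$.

**From $\mathbb R_{\exp}$ to nonnegativity.** We use two published results.

- The theory of $\mathbb R_{\exp}$ is axiomatized by a recursive set of sentences together with its true existential sentences [Macintyre and Wilkie 1996].
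- If $h\in\mathcal E_n$ has a real zero, then it has a zero $v^*$ at which some $\phi\in\mathcal E_n^{\,n}$ vanishes and has an invertible Jacobian $\phi'(v^*)$ [Wilkie 1996; Macintyre and Wilkie 1996].

A complete theory with enumerable axioms is decidable, and this holds relative to any oracle. So it suffices to enumerate the true existential sentences. By naming subterms and taking sums of squares, each existential sentence is effectively equivalent to one of the form $\exists v\;h(v)=0$ with $h\in\mathcal E_n$.

Search for a tuple $\phi\in\mathcal E_n^{\,n}$, an invertible rational matrix $A$, an integer $C$, and a rational cube $B$ with center $v_0$ and radius $\rho>0$, such that:

1. every entry of $I-A\phi'(v)$ has absolute value at most $1/(2n)$ on $B$;
2. $\|A\phi(v_0)\|\le\rho/2$;
3. $h^2\le C\sum_i\phi_i^2$ on $B$.

Each condition is a finite list of nonnegativity statements on boxes, which the oracle decides.

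Suppose the search succeeds. By conditions 1 and 2, the map $v\mapsto v-A\phi(v)$ is a contraction of $B$ into itself. Its fixed point is a zero of $\phi$, and by condition 3 it is a zero of $h$.

Conversely, suppose $h$ has a zero, and take $v^*$ and $\phi$ as above. Choose $A$ close to $\phi'(v^*)^{-1}$, then $\rho$ small, and then $v_0$ close to $v^*$. Conditions 1 and 2 hold, and $v^*\in B$. Condition 1 gives $\|A\phi(v)\|\ge\|v-v^*\|/2$ on $B$. Since $h$ is Lipschitz on $B$ and vanishes at $v^*$, condition 3 holds for large $C$.

So the search succeeds exactly when $h$ has a zero. ∎
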